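# Learned KTD: FDR-Controlled Training Data Detection without Verified Non-Members Is Equivalent to Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing false discovery rate (FDR) guarantees for training data detection need either exact knockoffs or verified non-members that match the candidate texts. We determine what is possible when neither is available. For every class of sufficiently diffuse text distributions, the minimax loss of power relative to ideal knockoff detection equals the minimax total variation risk of density estimation. The equivalence holds up to constants depending on the FDR level, a logarithmic factor in the sample size, and an additive term of order $\sqrt{\log n/n}$ for $n$ candidates. The upper bound is attained, with finite-sample FDR control, by learning a knockoff generator from the unlabeled candidates. The lower bound is a black-box reduction that turns any valid detector into an estimator of the whole text distribution. We also show that a valid detector that beats guessing on strongly exposed training data already yields a generator covering most of the distribution.

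## 1 Introduction

An auditor who reports that certain texts were used to train a language model must limit the share of false reports. Knockoff-based training data detection (KTD) does this by comparing each candidate with synthetic texts [Hu et al., 2025]. Its guarantee requires these texts to be exchangeable with real non-members.

Wang et al. [2026] showed how badly this requirement can fail. At target level $0.1$, they observed false discovery proportions near $0.5$. Their asymmetry-adjusted procedure, AKTD, restores control given an upper bound on the excess of the positive null tail over the negative one. Its deployable version estimates that bound from verified non-members with the right null distribution. With non-members from another domain, the observed proportion reached $0.312$.

Matched non-members are often unavailable, because every published text from a source may have been used in training. This leaves a basic question: **can some other correction make an inaccurate generator sufficient?** There is reason to hope so. The auditor needs only the null distribution of one real-valued score. Given matched non-members, estimating it has a cost that does not depend on the complexity of the language.

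We show that without them, this one-dimensional task is as hard as learning the entire text distribution. Let $\mathcal R_q(n)$ be the smallest worst-case loss of true discoveries per candidate, relative to KTD with ideal knockoffs, among procedures with FDR at most $q$. Let $\mathcal L(m)$ be the minimax total variation risk from $m$ samples. For every class of distributions on a finite text space $\mathcal X$ with atoms at most $n^{-3}$, and every $q\le1/6$, we prove

$$
\frac{\mathcal L(Tn)}{144}-\frac{15\,\omega}{q}\ \le\ \mathcal R_q(n)\ \le\ \frac{48\,\mathcal L(\lfloor n/T\rfloor)+6\,\omega}{q}.
$$

Here $\omega=\sqrt{\log n/n}$ and $T=O(\log n+\log\log|\mathcal X|)$, so $T$ is logarithmic in the text length. The lower bound covers all detectors, whether or not they use knockoffs.

The main work is the lower bound. We plant artificial training signals on a sample and count the detector's discoveries. The counts give lower estimates of probabilities that remain valid for sets chosen after seeing the sample. A binary search, run for all texts at once, then recovers the distribution.

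## 2 Related Work

**Training data detection.** Matched non-members permit conformal FDR control [Mary and Roquain, 2022, Bates et al., 2023], including for language models [Niu et al., 2026]. Zhao et al. [2025] and Cebere et al. [2026] correct audits that use synthetic or shifted controls. Zhang et al. [2025] argue that membership inference cannot prove training use because the null cannot be sampled. Our theorem makes this obstruction quantitative and identifies when it disappears. Haghifam et al. [2025] prove lower bounds on the number of verified reference samples needed to attack Gaussian mean estimation. We allow no such samples and treat arbitrary classes.

**Knockoffs and unknown nulls.** Barber et al. [2020] bound the error of knockoff inference [Barber and Candès, 2015] by the error of the estimated feature distribution. Their converse concerns procedures built on a given estimate, so it does not show that estimation is necessary. Roquain and Verzelen [2022] determine when an FDR procedure can mimic an oracle whose null has unknown location or scale. We follow their oracle comparison and their use of indistinguishable explanations of the data. In our problem, the score is an arbitrary function of the observations being tested.

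**Certifying generalization.** The closest reduction is due to Gastpar et al. [2024]. They show that unlearnable classification problems admit no uniformly tight estimates of test error. In their setting, minimizing an accurate error estimate directly gives a learner. We have only a bound on an expected ratio, and must recover exponentially many probabilities from it. Hiding training points in a random-looking function appears in Moitra et al. [2021]. We also use Scheffé sets [Devroye and Lugosi, 2001], the two-groups model [Efron et al., 2001], and an adaptation of the backtracking search of Feige et al. [1994].

## 3 Preliminaries

**Training data detection.** Fix $n\ge9$ and $0<q\le1/6$. Let $\mathcal P$ be a nonempty class of distributions on a finite set $\mathcal X$. Our only assumption on the class is

$$
P(x)\le n^{-3}\qquad\text{for all }P\in\mathcal P,\ x\in\mathcal X. \tag{1}
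$$

For a million candidates, this asks for 60 bits of min-entropy per text.

An *instance* consists of $P\in\mathcal P$, a member set $\mathcal H_1\subseteq[n]$, and a training map $A$. The candidates $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. from $P$, with empirical distribution $P_n$. The trained model's membership score is

$$
s=A\big((X_j)_{j\in\mathcal H_1},\xi\big)\in\mathbb R^{\mathcal X},
$$

where $\xi$ is independent of $\mathbf X$. The map $A$ is arbitrary. It absorbs the rest of the training corpus and may therefore depend on $P$. We write $\mathcal H_0=[n]\setminus\mathcal H_1$.

A *detector* is a possibly randomized map from $(\mathbf X,s)$ to $\widehat S\subseteq[n]$. It knows $\mathcal P$ and sees the whole function $s$, so it can run any paraphraser or reference model. It is *valid* if, in every instance,

$$
\mathrm{FDR}=\mathbb E\,\frac{|\widehat S\cap\mathcal H_0|}{|\widehat S|\vee1}\le q .
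$$

**Ideal KTD.** With independent uniform tie-breakers $U_j$, define

$$
p_j=P\{s>s(X_j)\}+U_j\,P\{s=s(X_j)\},\qquad W_j=1-2p_j. \tag{2}
$$

Thus $W_j$ is the average sign of the comparisons between $X_j$ and infinitely many independent exact knockoffs from $P$. Given $s$ and the member texts, the null $W_j$ are i.i.d. uniform on $[-1,1]$.

Let $R(t)=\#\{j:W_j\ge t\}$ and $N(t)=\#\{j:W_j\le-t\}$. Ideal KTD applies the knockoff+ threshold. Equivalently, it returns the largest set $S^\star=\{j:W_j\ge t\}$ with $t>0$ and

$$
1+N(t)\le qR(t), \tag{3}
$$

or the empty set if there is none. It controls the FDR [Barber and Candès, 2015], but it uses $P$.

**Regret and learning risk.** The regret of a detector is

$$
\sup_{\text{instances}}\ \frac1n\,\mathbb E\big[\,|S^\star\cap\mathcal H_1|-|\widehat S\cap\mathcal H_1|\,\big].
$$

It is nonnegative, as the case $\mathcal H_1=\emptyset$ shows. Let $\mathcal R_q(n)$ be its infimum over valid detectors. Let

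$$
\mathcal L(m)=\inf_{\widehat P}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathrm{TV}(\widehat P,P),
$$

where $\widehat P$ is a distribution on $\mathcal X$ computed from $m$ i.i.d. samples. Throughout,

$$
\omega=\sqrt{\log n/n},\qquad d=\lceil\log_2(n\log|\mathcal X|)\rceil,\qquad T=9d .
$$

## 4 Methodology

We give a reduction in each direction. All proofs are in Appendix A.

### 4.1 From a Generator to a Detector

Learned KTD fits $\widehat P$ to the candidates and computes $\widehat W_j$ from (2), with $\widehat P$ in place of $P$. Since $p_j$ is the integral of a $[0,1]$-valued function,

$$
\max_j|\widehat W_j-W_j|\le2\,\mathrm{TV}(\widehat P,P). \tag{4}
$$

This holds even when $\widehat P$ and $s$ were fitted to the same texts.

**Algorithm 1: Learned KTD with tolerance $\varepsilon$**

1. For $t\in(0,1]$, let $\widehat R(t)=\#\{j:\widehat W_j\ge t-2\varepsilon\}$ and $\widehat N(t)=\#\{j:\widehat W_j\le-t-2\varepsilon\}$.
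2. Among the $t$ with $1+\widehat N(t)\le q\widehat R(t)$, choose one maximizing $\widehat R(t)$. If there is none, return $\emptyset$.
3. Set $S^+=\{j:\widehat W_j\ge t-2\varepsilon\}$ and $B=n(4\varepsilon+2\omega)$.
4. Return $S^+$ with probability $\big(1-\frac2{qn}\big)_+\frac{q|S^+|}{q|S^+|+B}$, and return $\emptyset$ otherwise.

**Proposition 1 (Learned KTD).** *Suppose that, in every instance, $\max_j|\widehat W_j-W_j|\le2\varepsilon$ with probability at least $1-1/n$. Then Algorithm 1 is valid and has regret at most $(4\varepsilon+6\omega)/q$.*

The quantity $B$ plays the role of the asymmetry penalty of Wang et al. [2026]. Adding it to the threshold numerator could remove every discovery when (3) barely holds. Step 4 instead pays for it with at most $B/q$ expected discoveries.

### 4.2 From a Detector to a Probability Certificate

Let $y_0\in(1/3,1/2]$ solve $y_0-4qy_0^2=1/3$, and put $u_0=6qy_0^2\le1/4$. Define a distribution function $F$ on $[0,u_0]$ by

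$$
F(6qy^2)=3(y-4qy^2),\qquad 0\le y\le y_0 .
$$

Given a sample $\mathbf X$ and a set $E\subseteq\mathcal X$, the *planted score* is $s=-z$, constructed as follows.

1. Independently for each $x\in\mathcal X$, draw $z(x)$ uniformly from $[0,1]$. If $x\in E$ and $z(x)>1/2$, reset $z(x)$ to $1/2$ with probability $1/4$.
2. Put each index in a set $J$ independently with probability $1/3$.
3. At each distinct text in $\{X_j:j\in J\}$, overwrite $z$ with an independent draw from $F$.

Run the detector on this score, and define

$$
\rho(\mathbf X,E)=\mathbb E\big[|\widehat S|/n\mid\mathbf X\big],\qquad
\psi(\mathbf X,E)=4-4\,\big(4-P_n(E)\big)\,\rho(\mathbf X,E).
$$

Neither quantity requires knowledge of $P$.

The planted score has two explanations. If $E$ was fixed in advance, only the indices in $J$ need be members. Validity then caps the mean of $\rho$ near $1/4$. If $E$ was fitted to the sample, all candidates may be members. When $P_n(E)$ clearly exceeds $P(E)$, ideal KTD selects more than a quarter of them. A detector with low regret must therefore recognize when $E$ overfits.

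**Proposition 2 (Probability certificate).** *Suppose $\omega\le q/128$ and the detector is valid with regret $r$. For every $P\in\mathcal P$,*

$$
\mathbb E\,\psi(\mathbf X,E)\ge P(E)-50\,\omega\quad\text{for each fixed }E, \tag{5}
$$

$$
\mathbb E\max_{E\subseteq\mathcal X}\{\psi(\mathbf X,E)-P(E)\}\le16r+224\,\omega/q . \tag{6}
$$

The maximum in (6) is inside the expectation, and the bound does not depend on $|\mathcal X|$.

### 4.3 From a Certificate to a Generator

For a function $Q:\mathcal X\to[0,1]$, write $Q(E)=\sum_{x\in E}Q(x)$. We do not normalize $Q$. By Proposition 2, a maximizer of $\psi(\mathbf X,E)-Q(E)$ approximates $\{P>Q\}$. One batch of $n$ samples thus compares $P(x)$ with a value of our choice for every $x$ simultaneously.

Some comparisons will be wrong, and the errors need not be random. We use a search whose guarantee holds for every sequence of answers. Put $\eta=n^{-1/2}$ and define the grid

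$$
g_0=0,\qquad g_i=(1+\eta)^{i-2^d}\quad(1\le i\le2^d).
$$

A query at a grid point receives the answer "above" or "below". Answers at $0$ and $1$ are overruled to "above" and "below", respectively.

**Proposition 3 (Search with arbitrary answers).** *There is an adaptive strategy with $T$ queries that always produces $d$ disjoint pairs of its queries. Each pair consists of an answer "above" at a point $g$ and an answer "below" at a point $g'$, where $g'$ is either $g$ or the next grid point.*

**Algorithm 2: Density estimation from a detector**

1. Start one copy of the search for each $x\in\mathcal X$.
2. In round $i=1,\dots,T$, let $Q_i(x)$ be the query of copy $x$. Using a fresh batch $\mathbf X^{(i)}$ of size $n$, choose $E_i$ maximizing $\psi(\mathbf X^{(i)},E)-Q_i(E)$. Answer "above" to copy $x$ exactly when $x\in E_i$.
3. Let $\widetilde P(x)$ be the average of the $d$ points $g$ produced by copy $x$.
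4. Return a distribution $\widehat P$ closest to $\widetilde P$ in $\ell_1$.

**Theorem 1 (Equivalence of detection and density estimation).** *For every class satisfying (1),*

$$
\frac{\mathcal L(Tn)}{144}-\frac{15\,\omega}{q}\ \le\ \mathcal R_q(n)\ \le\ \frac{48\,\mathcal L(\lfloor n/T\rfloor)+6\,\omega}{q}.
$$

In particular, fix $q$ and suppose any valid detector has regret $r$ with $n$ candidates. Then Learned KTD attains regret $O(r+\omega)$ with $O(T^2n)$ candidates.

### 4.4 Detectors That Only Beat Guessing

A converse survives without any comparison to ideal KTD. Say that $E$ *exposes* the sample at level $(\alpha,\beta)$ if

$$
P_n(E)\ge\beta,\qquad P(E)\le\alpha .
$$

If all candidates are members, the score $\mathbf 1_E$ then has true positive rate at least $\beta$ at false positive rate at most $\alpha$. We allow $\alpha$ to be far smaller than $\beta$. A valid detector that ignores its input can make a discovery with probability $q$.

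**Theorem 2 (Weak detection yields a covering generator).** *Let $n^{-2}\le\alpha<1$, $0<\beta<1$ and $\gamma>0$. Consider the instances with $\mathcal H_1=[n]$ whose score is almost surely the indicator of a set exposing the sample at level $(\alpha,\beta)$. Suppose a valid detector makes at least one discovery with probability at least $q+\gamma$ in each of them.*

*Put $T_\alpha=T\lceil1/\alpha\rceil$. For every integer $k\ge1$, there is an estimator using $T_\alpha kn$ samples such that, for every $P\in\mathcal P$,*

$$
P\Big\{x:\widehat P(x)<\frac{\alpha}{36}P(x)\Big\}\le36\beta+n^{-1/2}
$$

*with probability at least $1-T_\alpha\big(2e^{-k\gamma^2/2}+ke^{-n\beta/4}\big)$.*

For fixed $\alpha,\gamma$ and fixed $\beta<1/36$, a constant share of the generator's output therefore follows the true distribution restricted to a set of constant probability. These constants do not depend on the text length.

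## 5 Examples

### 5.1 The Value of Verified Non-Members

Suppose each text begins with one of $K$ prefixes, whose distribution is arbitrary. Its remainder is independent and uniform on at least $n^3$ strings. Then $\mathcal L$ is the risk of estimating a distribution on $K$ symbols. This risk is at most $\sqrt{K/m}$, and at least a constant multiple of that for $2\le K\le m$ [Han et al., 2015]. Theorem 1 gives absolute constants $c,C>0$ such that

$$
c\sqrt{\frac{K}{Tn}}\le\mathcal R_q(n)\le\frac Cq\sqrt{\frac{TK}{n}}
\qquad\text{whenever}\qquad \frac{CT\log n}{q^2}\le K\le Tn .
$$

For unrestricted prefixes, $K$ is exponential in the prefix length.

Now give the auditor $M$ verified non-members from $P$, and use their empirical distribution in (2). By the Dvoretzky–Kiefer–Wolfowitz inequality, Proposition 1 applies with $\varepsilon=\sqrt{\log n/M}$. The dependence on $K$ disappears.

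### 5.2 A Mismatched External Pool

Suppose the auditor knows the exact law $P_{\rm ext}$ of an external null pool, and so can simulate a pool of any size. Let $P_{\rm ext}$ be uniform, with $|\mathcal X|$ even and at least $\max\{2n^3,4Tn\}$. Let $\mathcal P$ consist of the distributions satisfying (1) within total variation $\kappa\le1/2$ of $P_{\rm ext}$.

Clearly $\mathcal L(m)\le\kappa$. For a lower bound, pair the texts and give each pair the probabilities $(1\pm2\kappa)/|\mathcal X|$ in an independent random order. After $Tn$ samples, at least $|\mathcal X|/4$ pairs are unseen. Each contributes expected $\ell_1$ error at least $4\kappa/|\mathcal X|$. Hence $\mathcal L(Tn)\ge\kappa/2$, and

$$
\frac{\kappa}{288}-\frac{15\,\omega}{q}\le\mathcal R_q(n)\le\frac{48\kappa+6\,\omega}{q}.
$$

No combination of the pool, the candidates and generated knockoffs removes the cost of the mismatch.

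**Limitations and scope.** The results concern i.i.d. candidates and the worst case over scores. The converses require power on adversarial instances in which every candidate is a member. They do not rule out better audits for a known training algorithm, or under a promise that many candidates are non-members. Theorem 1 covers detectors that use paraphrases, but its benchmark uses independent knockoffs. Algorithm 2 is a statistical reduction and is not computationally efficient. We have not optimized the constants, and we do not know whether the factor $T$ can be removed.

## 6 Conclusion

Without verified non-members, approaching the power of ideal knockoffs under FDR control is equivalent, up to the stated factors, to learning the text distribution. Any asymmetry correction that is uniformly valid and nearly lossless can itself be converted into an accurate knockoff generator. To avoid this cost, an audit needs more information, such as matched non-members or restrictions on training.

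# APPENDIX

## A Proofs

We use three standard inequalities.

- **Hoeffding.** A sum of independent variables with ranges of lengths $c_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$. The same bound holds for the lower tail.
- **Chernoff.** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **DKW** [Massart, 1990]. The uniform error $D$ of an empirical distribution function from $m$ i.i.d. samples satisfies $\mathbb P(D>t)\le2e^{-2mt^2}$. Hence $\mathbb ED\le\sqrt{\pi/(2m)}$.

By (1), the candidates are distinct except with probability at most $1/(2n)$.

### A.1 Proof of the Learned KTD Guarantee

We prove Proposition 1. Let $\mathcal G$ be the event that $\max_j|\widehat W_j-W_j|\le2\varepsilon$ and that every half-line contains a number of null $W_j$ within $n\omega$ of its expectation. By DKW, $\mathbb P(\mathcal G^c)\le1/n+2/n^2\le2/n$. Set $S^+=\emptyset$ if Step 2 finds no threshold.

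On $\mathcal G$, we have $\widehat R(t)\ge R(t)$ and $\widehat N(t)\le N(t)$. Every $t$ satisfying (3) is therefore feasible in Step 2. The sets in Step 3 are nested, so $S^\star\subseteq S^+$.

On the same event, at the chosen $t$,

$$
|S^+\cap\mathcal H_0|\le\#\{j\in\mathcal H_0:W_j\ge t-4\varepsilon\}\le|\mathcal H_0|\Big(\frac{1-t}2+2\varepsilon\Big)+n\omega,
$$

$$
\widehat N(t)\ge\#\{j\in\mathcal H_0:W_j\le-t-4\varepsilon\}\ge|\mathcal H_0|\Big(\frac{1-t}2-2\varepsilon\Big)-n\omega .
$$

Thus $|S^+\cap\mathcal H_0|\le\widehat N(t)+B\le q|S^+|+B$.

If $q\le2/n$, nothing is ever returned. Otherwise, the false discovery proportion averaged over Step 4 is at most $q-2/n$ on $\mathcal G$. Adding $\mathbb P(\mathcal G^c)$ gives $\mathrm{FDR}\le q$.

Let $\pi$ be the probability in Step 4. On $\mathcal G$, the expected loss of true discoveries is at most $(1-\pi)|S^+|\le(2+B)/q$. The regret is therefore at most

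$$
\frac{2+B}{qn}+\frac2n\le\frac{4\varepsilon+6\omega}{q}.\qquad\square
$$

### A.2 Valid Detectors on a Planted Score

**Lemma 1.** *For a valid detector, $P\in\mathcal P$ and a fixed set $E$, we have $\mathbb E\rho(\mathbf X,E)\le1/4+3\omega$.*

*Proof.* Given $J$, the construction is an instance with $\mathcal H_1=J$. Averaging over $J$ gives

$$
\mathbb E\,\frac{|\widehat S\setminus J|}{|\widehat S|\vee1}\le q. \tag{7}
$$

Condition on a sample with distinct entries. The pairs $(\mathbf 1\{j\in J\},z(X_j))$ are independent of each other and of $z$ outside the sample. For $y\le y_0$,

$$
\mathbb P\big(z(X_j)\le6qy^2,\ j\notin J\big)=4qy^2,\qquad
\mathbb P\big(z(X_j)\le6qy^2\big)=y. \tag{8}
$$

Set $Y_j=\sqrt{z(X_j)/(6q)}$ if $z(X_j)\le u_0$. Otherwise, draw $Y_j$ independently and uniformly from $(y_0,1]$. The $Y_j$ are i.i.d. uniform on $[0,1]$.

By (8), the probability that $j\notin J$, given the sample, the score, the $Y$'s and the detector's randomness, is $\lambda(Y_j)$, where

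$$
\lambda(y)=8qy\quad(y\le y_0),\qquad\lambda(y)=1\quad(y>y_0).
$$

This function is nondecreasing. Its integral $\Lambda(y)=\int_0^y\lambda$ equals $4qy^2$ up to $y_0$ and $y-1/3$ afterwards. The concave function $y-1/3-4qy^2$ vanishes at $y_0$ and is nonnegative at $1$. Hence $\Lambda(y)\ge4qy^2$ on $[0,1]$.

Let $D$ be the uniform error of the empirical distribution function of the $Y_j$. Their order statistics satisfy $Y_{(i)}\ge i/n-D$. For any nonempty $S\subseteq[n]$, with $a=|S|/n$,

$$
\frac1n\sum_{j\in S}\lambda(Y_j)\ge\int_0^a\lambda\big((y-D)_+\big)\,dy=\Lambda\big((a-D)_+\big)\ge4qa(a-2D).
$$

The conditional expectation of the ratio in (7) is thus at least $4q(|\widehat S|/n-2D)$. This also holds when $\widehat S$ is empty. Accounting for samples with repeated entries,

$$
\mathbb E\,\frac{|\widehat S|}n\le\frac14+2\sqrt{\frac{\pi}{2n}}+\frac1{2n}\le\frac14+3\omega.\qquad\square
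$$

### A.3 Ideal KTD on a Planted Score

Define

$$
\theta(\mathbf X,E)=\frac{4-P(E)}{4-P_n(E)}\in\Big[\frac34,\frac43\Big].
$$

**Lemma 2.** *Suppose $\omega\le q/128$. For every fixed sample with distinct entries and every $E$, ideal KTD on the planted score satisfies*

$$
\mathbb E\big[|S^\star|/n\mid\mathbf X\big]\ge\theta/4-13\,\omega/q .
$$

*Proof.* Put

$$
a=\frac\theta4-\frac{12\omega}q,\qquad u=6qa^2,\qquad v=\frac{u+3\omega}{1-P(E)/4}.
$$

Then $\theta/8\le a\le1/3$, $u\le\min\{u_0,1/9\}$ and $v<1/2$. Each of the following fails with probability at most $n^{-2}$:

- (i) $P\{z\le u\}\le u+\omega$.
- (ii) $P\{z>1-v\}\ge u+2\omega$.
- (iii) $P_n\{z\le u\}\ge a-\omega$.
- (iv) $P_n\{z>1-v\}\le\frac{2(u+3\omega)}{3\theta}+\omega$.

To verify (i) and (ii), consider the two masses before overwriting. Their means are $u$ and $u+3\omega$. They are sums of independent variables with $\sum_xP(x)^2\le n^{-3}$. Hoeffding's inequality bounds the probability of a one-sided deviation of $\omega/2$ by $e^{-n^3\omega^2/2}\le n^{-2}$. Overwriting changes each mass by at most $n^{-2}\le\omega/2$.

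The quantities in (iii) and (iv) are averages of $n$ independent indicators. The first has mean $a$, by (8). The second has mean $\frac23v(1-P_n(E)/4)=\frac{2(u+3\omega)}{3\theta}$. Hoeffding's inequality applies again.

Assume all four statements hold, and let $t=1-2(u+\omega)>0$. Note that $p_j\le P\{z\le z(X_j)\}$. By (i), $z(X_j)\le u$ implies $W_j\ge t$. By (ii), $z(X_j)\le1-v$ implies $p_j\le1-u-2\omega$, and hence $W_j>-t$. Using (iii) and (iv),

$$
\frac{R(t)}n\ge a-\omega,\qquad\frac{1+N(t)}n\le\frac{4qa^2}\theta+5\omega .
$$

Moreover,

$$
qa-\frac{4qa^2}\theta=\frac{4qa}\theta\cdot\frac{12\omega}q\ge6\omega .
$$

So $t$ satisfies (3), and $|S^\star|\ge n(a-\omega)$. The expected selected fraction is at least $a-\omega-4/n^2\ge\theta/4-13\omega/q$. $\square$

### A.4 Proof of the Probability Certificate

We prove Proposition 2. For fixed $E$, Lemma 1 and $0\le\rho\le1$ give

$$
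\mathbb E(4-\psi)\le4\big(4-P(E)\big)\mathbb E\rho+4\,\mathbb E|P_n(E)-P(E)|\le4-P(E)+48\omega+\frac2{\sqrt n}.
$$

This proves (5).

For (6), let $\Gamma(\mathbf X)=\max_E\{\theta(\mathbf X,E)/4-\rho(\mathbf X,E)\}$. Consider the instance with distribution $P$, member set $[n]$, and the following training map.

- If the candidates are distinct and $\Gamma>0$, output the planted score for a maximizing $E$. By Lemma 2, the conditional expectation of $(|S^\star|-|\widehat S|)/n$ is at least $\Gamma-13\omega/q$.
- Otherwise, output the indicator of $\{X_1,\dots,X_n\}$. Then every $p_j\le n^{-2}$. Since $qn\ge1$, we have $S^\star=[n]$, and $|S^\star|-|\widehat S|\ge0$.

Every discovery in this instance is true. Since the regret is $r$ and $\Gamma\le1/3$,

$$
\mathbb E\,\Gamma_+\le r+\frac{13\omega}q+\frac1{2n}\le r+\frac{14\omega}q .
$$

Finally, for every $E$,

$$
\psi(\mathbf X,E)-P(E)=4\big(4-P_n(E)\big)\big(\theta/4-\rho\big)\le16\,\Gamma_+ .
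$$

This proves (6). $\square$

### A.5 Proof of the Search Guarantee

We prove Proposition 3. Form the complete binary tree of depth $d$ whose leaves are the intervals $[g_i,g_{i+1}]$ in order. Each internal node is the union of its children. Start at the root and take $3d$ steps.

At a node $[a,b]$, query $a$, $b$ and the common endpoint $c$ of its children. At a leaf, the third query is arbitrary. Call the node *confirmed* if the answers are "above" at $a$ and "below" at $b$. The root is always confirmed. There are three kinds of step.

- **Down.** At a confirmed internal node, move to $[c,b]$ if the answer at $c$ is "above", and to $[a,c]$ otherwise.
- **Stay.** At a confirmed leaf, stay and output the two endpoint queries as a pair.
- **Up.** At an unconfirmed node, move to its parent. The most recent down step into this node received "above" at $a$ and "below" at $b$. The current step contradicts at least one of these answers. Output one such contradictory pair, for which $g'=g$.

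Different up steps use different down steps, because a node must be re-entered from its parent before it can be left upwards again. The pairs are therefore disjoint.

The step counts satisfy $\text{down}+\text{up}+\text{stay}=3d$ and $\text{down}-\text{up}\le d$. Hence $\text{up}+\text{stay}\ge d$. Keep the first $d$ pairs. $\square$

### A.6 Proof of the Equivalence Theorem

**Lower bound.** If $\omega>q/128$, the claimed lower bound is negative. Assume otherwise, and run Algorithm 2 with a valid detector of regret $r$.

For copy $x$, assign cost $(g-P(x))_+$ to an answer "above" at $g$, and cost $(P(x)-g)_+$ to an answer "below" at $g$. Overruled answers cost zero. Put $E_i^*=\{P>Q_i\}$. The total cost $C_i$ of round $i$ satisfies

$$
\begin{aligned}
C_i&\le(P-Q_i)(E_i^*)-(P-Q_i)(E_i)\\
&\le\big[P(E_i^*)-\psi(\mathbf X^{(i)},E_i^*)\big]+\big[\psi(\mathbf X^{(i)},E_i)-P(E_i)\big],
\end{aligned}
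$$

where the second line uses the choice of $E_i$. Given the earlier batches, $E_i^*$ is fixed. Applying (5) and (6) gives

$$
\mathbb EC_i\le16r+233\,\omega/q .
$$

By (1), $|\mathcal X|\ge n^3$. Since $n\ge9$ and $\log(1+\eta)\ge\eta/2$,

$$
(2^d-1)\log(1+\eta)\ge\tfrac32\log|\mathcal X|-\tfrac16\ge\tfrac76\log|\mathcal X|\ge\log(|\mathcal X|/\eta).
$$

Therefore

$$
g_1\le\eta/|\mathcal X|. \tag{9}
$$

Every pair $(g,g')$ of copy $x$ then satisfies

$$
|g-P(x)|\le(g-P(x))_++(P(x)-g')_++\eta P(x)+\eta/|\mathcal X| .
$$

This is immediate if $P(x)\le g$. If $P(x)>g$, then $g'-g$ is at most $g_1$ when $g=0$, and at most $\eta g\le\eta P(x)$ otherwise.

The first two terms on the right are the costs of the pair's answers. The pairs are disjoint, so averaging over them and summing over $x$ gives

$$
\|\widetilde P-P\|_1\le\frac1d\sum_{i=1}^{9d}C_i+2\eta .
$$

Step 4 ensures $\|\widehat P-P\|_1\le2\|\widetilde P-P\|_1$. Hence, for every $P\in\mathcal P$,

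$$
\mathbb E\,\mathrm{TV}(\widehat P,P)\le9(16r+233\,\omega/q)+2\eta\le144\,(r+15\,\omega/q).
$$

Algorithm 2 uses $Tn$ samples. Taking the infimum over valid detectors proves the lower bound.

**Upper bound.** Fix $\ell>\mathcal L(\lfloor n/T\rfloor)$ and an estimator with worst-case risk at most $\ell$. We use the standard majority method to raise its confidence. Apply it to $T$ disjoint groups of $\lfloor n/T\rfloor$ candidates. By Markov's inequality, each estimate is within $4\ell$ of $P$ with probability at least $3/4$. By Hoeffding's inequality, more than half are, except with probability $e^{-T/8}\le1/n$.

Choose an estimate within $8\ell$ of more than half of the estimates, or an arbitrary one if none exists. On the preceding event, such an estimate exists. Since two majorities intersect, it is within $12\ell$ of $P$. By (4), Proposition 1 applies with $\varepsilon=12\ell$. Let $\ell$ decrease to $\mathcal L(\lfloor n/T\rfloor)$. $\square$

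### A.7 Proof of the Weak Detection Theorem

Let $\phi(\mathbf X,E)$ be the probability, given $\mathbf X$, that the detector makes a discovery on the score $\mathbf 1_E$. Validity with $\mathcal H_1=\emptyset$ gives $\mathbb E\phi(\mathbf X,E)\le q$ for every fixed $E$.

Let $\phi_*(\mathbf X)$ be the minimum of $\phi(\mathbf X,E)$ over exposing sets. Such sets exist, because $\{X_1,\dots,X_n\}$ is one. Apply the hypothesis to the training map that outputs the indicator of a minimizer. This gives $\mathbb E\phi_*\ge q+\gamma$.

**A test for sets.** Given $k$ fresh batches, *accept* $E$ if its empirical mass is at least $\beta$ in every batch and the average of $\phi(\cdot,E)$ over the batches is at most $q+\gamma/2$. The test has two properties.

- (a) Except with probability $e^{-k\gamma^2/2}$, every accepted set has $P(E)>\alpha$. Indeed, an accepted set with $P(E)\le\alpha$ exposes every batch. The average of $\phi_*$ is then at most $q+\gamma/2$, and Hoeffding's inequality applies.
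- (b) A fixed set with $P(E)>2\beta$ is accepted except with probability $e^{-k\gamma^2/2}+ke^{-n\beta/4}$, by the Hoeffding and Chernoff inequalities.

**Answering one round of queries.** Given $Q:\mathcal X\to[0,1]$, start with $G=\emptyset$. Repeat the following $\lceil1/\alpha\rceil$ times, with fresh batches each time: if an accepted set $E$ is disjoint from $G$ and has $Q(E)\le1$, add one such set to $G$.

Suppose that (a) holds in every repetition, and that (b) holds for the current set $\{P>Q\}\setminus G$. This set is fixed given the past, and its $Q$-mass is at most its $P$-mass, hence at most one.

By (a) and disjointness, fewer than $1/\alpha$ sets are added. Some repetition therefore adds nothing. By (b), the current set has $P$-mass at most $2\beta$ at that point. The final $G$ thus satisfies

$$
Q(G)\le1/\alpha,\qquad P\big(\{P>Q\}\setminus G\big)\le2\beta. \tag{10}
$$

**The estimator.** Run Steps 1–3 of Algorithm 2, using this $G$ as $E_i$ in each round. This takes $T_\alpha kn$ samples. By a union bound, (10) holds in all rounds with the probability stated in the theorem. Assume it does.

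Each positive point averaged in $\widetilde P(x)$ equals $Q_i(x)$ for a different round $i$ with $x\in E_i$. Therefore

$$
\sum_x\widetilde P(x)\le\frac1d\sum_{i=1}^{9d}Q_i(E_i)\le\frac9\alpha .
$$

Return any distribution $\widehat P\ge\alpha\widetilde P/9$. Outside the event considered here, return an arbitrary distribution if none exists.

Suppose $P(x)>g_1$ and $\widetilde P(x)<P(x)/4$. At least $d/2$ pairs of copy $x$ have $g<P(x)/2$. In each of them, the answer "below" was given at a point $g'\le\max\{2g,g_1\}<P(x)$. Such an answer was not overruled, since $g'<1$. Thus $x\in\{P>Q_i\}\setminus E_i$ in at least $d/2$ rounds.

By (10), these texts have total probability at most $9d\cdot2\beta/(d/2)=36\beta$. By (9), the texts with $P(x)\le g_1$ have total probability at most $n^{-1/2}$. Every remaining text satisfies $\widehat P(x)\ge\alpha P(x)/36$. $\square$
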